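# Optimal Confidence Radii for Piecewise-Affine Approximations of Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the objective of a Nonlinear Program (NLP) by a PieceWise-Affine (PWA) function moves its minimizers. Gharavi, Liu, De Schutter and Baldi bound this displacement by $d+2\Delta/c$, where $\Delta$ is the approximation error, $d$ the largest cell diameter, and $2c$ a gradient jump. We prove the bound $\min_{k\ge1}\{\Delta/(kc\theta)+(k+1)d/2\}$ for every dimension and every convex feasible set, where $\theta$ measures the angles of the cells. It grows like $\sqrt\Delta$ rather than $\Delta$. On the line, where $\theta=1$, it is the exact worst case, and a more general form is exact in every dimension. We also determine what holds without information on the angles. The earlier bound then fails in every dimension $n\ge2$. Given a Lipschitz constant, the correct remainder has order $1/\ln(1/\Delta)$ for $n=2$ and $1/\sqrt{\ln(1/\Delta)}$ for $n\ge3$, and neither exponent can be improved.

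**Index Terms:** Perturbation Analysis, Piecewise-Affine Functions, Error Bounds, Non-Convex Programming.

## I. Introduction

Nonlinear Model Predictive Control (NMPC) solves an NLP at every sampling instant. A PWA surrogate of the objective reduces this task to linear programs. To use the result as a control input or a warm start, one needs a *confidence radius*: a guaranteed bound on its distance from a true minimizer.

Such bounds classically come from growth conditions [2]. Phu [3] obtained them from a convexity modulus, and Phu and Pho [4] obtained a square-root law for strictly convex quadratics. Exact worst-case objective gaps were recently found for smooth, strongly convex surrogates [5]. PWA functions are neither smooth nor strongly convex. They do satisfy linear error bounds [6]–[8], but the constants depend on the feasible set, which in NMPC changes with the state.

The closest work is [1]. It proposes a radius that depends only on the error and on the partition of the surrogate, and it leaves the conservatism of this radius and non-convex constraints as open topics. That radius diverges when the partition is refined at a fixed error. We will also see that it is not valid without further hypotheses.

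This paper determines which radii can be obtained from such data.

- Theorem 1 replaces the linear dependence on $\Delta$ by an exact worst-case formula with square-root growth. It is independent of the dimension and of the feasible set. Corollary 1 extends it to global minimizers over unions of convex sets.
- Theorem 2 treats partitions of arbitrary shape. It gives a logarithmic bound, and examples that attain it up to a factor depending only on the dimension.

Theorem 2 is related to Heinz's strict convexity estimate for the planar Monge–Ampère equation [9] and its version at discrete scales by Jabin, Mellet and Molina [10]. We borrow from that literature the idea of summing a Cauchy–Schwarz inequality over scales. Those results assume Monge–Ampère-type lower bounds and are planar. Ours assumes only gradient jumps and holds for all $n\ge2$.

Section II collects preliminaries and Section III states the problem. Section IV contains the theorems and proofs, Section V revisits the examples of [1], and Section VI concludes.

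*Notation:* $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ a closed ball, $e_1$ the first coordinate vector, and $s_+=\max\{s,0\}$. The index $k$ is always an integer.

## II. Preliminaries

### A. Convex PWA Functions and Their Partitions

Every continuous PWA function on a convex domain is a minimum of convex PWA functions [11]. As in [1], we first study one convex segment on a convex region. Let $\mathcal C\subset\mathbb R^n$ be a polytope with non-empty interior, and let

$$f(x)=\max_{1\le q\le Q}\ell_q(x),\qquad \ell_q(x)=a_q^Tx+b_q .$$

Put $g_q=f-\ell_q\ge0$. The *cells* are $\mathcal C_q=\{x\in\mathcal C: g_q(x)=0\}$. After removing redundant pieces, the $\ell_q$ are distinct and all cells have interior points. Two cells are *adjacent* if they share a facet.

Throughout, $d,c,\theta$ are positive numbers such that:

1. every cell has diameter at most $d$;
2. $\|a_q-a_j\|\ge2c$ whenever $\mathcal C_q$ and $\mathcal C_j$ are adjacent;
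3. for every cell and each of its boundary points $y$, some unit vector $z$ satisfies $\nu^Tz\le-\theta$ for the outer unit normals $\nu$ of all facets of that cell through $y$.

Such numbers exist for every $f$, and property 3 need only be checked at vertices. For $n=1$ we can take $\theta=1$. For $n=2$ we can take $\theta=\sin(\phi/2)$, where $\phi$ is the smallest angle of a cell.

**Definition 1.** A pair $(d,\kappa)$ of positive numbers is *admissible* for $\mathcal C_q$ if

$$g_q(x)+g_q(y)\ge\kappa\,(\|x-y\|-d)\qquad\text{for all }x,y\in\mathcal C. \tag{1}$$

### B. Growth Function and Radius

For $r,t\ge0$, define

$$\Phi_{d,\kappa}(r)=\kappa\sum_{i\ge1}(r-id)_+=\max_{k\ge0}\Big\{k\kappa r-\frac{k(k+1)}2\kappa d\Big\},$$

$$\chi_{d,\kappa}(t)=\min_{k\ge1}\Big\{\frac{t}{k\kappa}+\frac{k+1}{2}\,d\Big\}.$$

Then $\Phi_{d,\kappa}(r)\le t$ if and only if $r\le\chi_{d,\kappa}(t)$, and $\Phi_{d,\kappa}(\chi_{d,\kappa}(t))=t$. The function $\Phi_{d,\kappa}$ interpolates the convex parabola $\kappa r(r-d)/(2d)$ linearly at the multiples of $d$, so it lies above that parabola. Hence

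$$\chi_{d,\kappa}(t)\le\min\Big\{d+\frac t\kappa,\ \ \frac d2+\sqrt{\frac{d^2}4+\frac{2dt}\kappa}\Big\}. \tag{2}$$

## III. PWA Approximation of NLPs

Let $\mathcal X\subseteq\mathcal C$ be non-empty, closed and convex, possibly of lower dimension. Let $F$ be any function with $|F-f|\le\Delta$ on $\mathcal X$. Let $x^*$ be any minimizer of $f$ on $\mathcal X$, and $\hat x$ any minimizer of $F$ on $\mathcal X$. We call these data an *instance*. The standard comparison gives

$$f(\hat x)\le F(\hat x)+\Delta\le F(x^*)+\Delta\le f(x^*)+2\Delta. \tag{3}$$

Conversely, suppose that $f(x^*)=0$. Every $\hat x\in\mathcal X$ with $f(\hat x)\le2\Delta$ minimizes the continuous function

$$F=\max\{f-\Delta,\ \Delta\}, \tag{4}$$

which satisfies $|F-f|\le\Delta$ on $\mathcal X$. All our lower bounds use (4) with $\mathcal X=\mathcal C$.

For $\mathcal X=\mathcal C$, Theorem 3 of [1] asserts that

$$\|\hat x-x^*\|\le d+2\Delta/c_1, \tag{5}$$

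where $2c_1$ is the least gradient difference between the largest cell and its neighbors. We read this difference in norm. The neighbors of the largest cell do not suffice, even for $n=1$.

**Example 1.** Let $f(0)=0$, and let $f$ have slopes $0,\varepsilon,2\varepsilon,1+2\varepsilon$ on $[0,1],[1,2],[2,3],[3,5]$. Take $2\Delta=3\varepsilon$, $x^*=0$ and $\hat x=3$. Then $d=2$ and $c_1=1/2$, so (5) reads $3\le2+6\varepsilon$. This is false for $\varepsilon<1/6$.

From now on we therefore compare with (5) after replacing $c_1$ by $c$.

## IV. Theoretical Analysis

Lemmas 1 and 2 lead to the main result, Theorem 1. Lemmas 3 and 4 then prepare Theorem 2.

### A. The Exact Radius

The first lemma is an explicit Hoffman-type bound [6]. Measuring such constants by cone angles goes back to Goffin [12].

**Lemma 1.** *The pair $(d,2c\theta)$ is admissible for every cell $\mathcal C_q$. Only the diameter, jumps and angles of $\mathcal C_q$ itself are needed.*

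*Proof.* Let $x\in\mathcal C\setminus\mathcal C_q$, and let $y$ be its projection onto $\mathcal C_q$. Then $x-y=\sum_i\lambda_i\nu_i$, where $\lambda_i\ge0$ and the $\nu_i$ are the outer unit normals of the facets through $y$. Property 3 gives $\theta\sum_i\lambda_i\le-z^T(x-y)\le\|x-y\|$. Since $\|x-y\|^2=\sum_i\lambda_i\nu_i^T(x-y)$, one of these normals satisfies

$$\nu^T(x-y)\ge\theta\|x-y\|>0 .$$

As $x\in\mathcal C$, the corresponding facet does not lie in the boundary of $\mathcal C$. It is therefore shared with an adjacent cell $\mathcal C_j$, and

$$g_q(x)\ge\ell_j(x)-\ell_q(x)=\|a_j-a_q\|\,\nu^T(x-y)\ge2c\theta\operatorname{dist}(x,\mathcal C_q).$$

Now (1) follows from $\|x-x'\|\le\operatorname{dist}(x,\mathcal C_q)+d+\operatorname{dist}(x',\mathcal C_q)$. ∎

A line may cross facets at arbitrarily small angles, so its individual slope jumps have no useful lower bound. We pass to the conjugate function instead, in the spirit of the duality between uniform convexity and smoothness [13].

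**Lemma 2.** *Let $f\ge f(x^*)$ on a segment $[x^*,x]\subseteq\mathcal C$, and let $(d,\kappa)$ be admissible for every cell meeting this segment. Then*

$$f(x)-f(x^*)\ge\Phi_{d,\kappa}(\|x-x^*\|).$$

*Proof.* Assume $r=\|x-x^*\|>0$ and put $u=(x-x^*)/r$. Define

$$\varphi(s)=f(x^*+su)-f(x^*),\qquad \varphi^*(p)=\max_{0\le s\le r}\{ps-\varphi(s)\},$$

$$S(p)=\varphi^*(p+\kappa)+\varphi^*(p-\kappa)-2\varphi^*(p).$$

We claim that $S\le\kappa d$ on $\mathbb R$.

First let $p$ be the slope of an affine piece of $\varphi$ on $[0,r]$. Some $\ell_q$ agrees with $f$ on that piece, so $g_q(x^*+su)=\varphi(s)-ps+\varphi^*(p)$ for all $s\in[0,r]$. Let $s_\pm$ attain $\varphi^*(p\pm\kappa)$. By (1),

$$S(p)=\kappa(s_+-s_-)-g_q(x^*+s_+u)-g_q(x^*+s_-u)\le\kappa d .$$

The slopes of $\varphi$ divide $\mathbb R$ into finitely many intervals. On each of them $\varphi^*$ is affine, so $S$ is convex. Also $S(p)=0$ for large $|p|$. This proves the claim.

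Since $\varphi\ge0=\varphi(0)$, we have $\varphi^*(p)=0$ for $p\le0$. The claim and induction give $\varphi^*(i\kappa)-\varphi^*((i-1)\kappa)\le i\kappa d$ for $i\ge0$. Summing,

$$k\kappa r-\varphi(r)\le\varphi^*(k\kappa)\le\frac{k(k+1)}2\kappa d\qquad(k\ge0).$$

Thus $\varphi(r)\ge\Phi_{d,\kappa}(r)$. ∎

**Theorem 1.** *Let $(d,\kappa)$ be admissible for every cell that meets $\{x\in\mathcal X:f(x)\le f(x^*)+2\Delta\}$. Then*

$$\|\hat x-x^*\|\le\chi_{d,\kappa}(2\Delta). \tag{6}$$

*In particular, every instance satisfies*

$$\boxed{\ \|\hat x-x^*\|\le\min_{k\ge1}\Big\{\frac{\Delta}{kc\theta}+\frac{k+1}2\,d\Big\}\le\frac d2+\sqrt{\frac{d^2}4+\frac{2d\Delta}{c\theta}}\ } \tag{7}$$

*These bounds are sharp in the following sense, for all $d,\kappa,c,\Delta>0$.*

1. *For every $n$, the right side of (6) is the supremum of $\|\hat x-x^*\|$ over the instances in which $(d,\kappa)$ is admissible for all cells.*
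2. *For $n=1$ and $\theta=1$, the first inequality in (7) is attained.*
3. *For $n=2$ and every $\theta\le1/\sqrt2$, it is attained up to a factor $\sqrt2$.*

*Proof.* The segment $[x^*,\hat x]$ lies in $\mathcal X$. On it, $f(x^*)\le f\le f(x^*)+2\Delta$ by (3) and convexity. Lemma 2 gives (6). Lemma 1 and (2) then give (7).

For statements 1 and 2, take $f(x)=\Phi_{d',\kappa}(x_1)$ on $[0,Kd']\times[0,\varepsilon]^{n-1}$, where $d'^2+(n-1)\varepsilon^2=d^2$ and $K$ is a large integer. The cells have diameter $d$ and $g_q\ge\kappa\operatorname{dist}(\cdot,\mathcal C_q)$, so $(d,\kappa)$ is admissible. By (4), we may take $x^*=0$ and $\hat x=\chi_{d',\kappa}(2\Delta)e_1$. Let $\varepsilon\to0$. For $n=1$ we have $d'=d$, and we choose $\kappa=2c$.

For statement 3, put $\xi_\pm=\theta x_1\pm\sqrt{1-\theta^2}\,x_2$ and take

$$f=\Phi_{\theta d,2c}(\xi_+)+\Phi_{\theta d,2c}(\xi_-)\quad\text{on }\{0\le\xi_\pm\le K\theta d\}.$$

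The cells are rhombi of diameter $d$ with smallest angle $2\arcsin\theta$, and all jumps equal $2c$. With $\Phi=\Phi_{d,2c\theta}$ we have $f(re_1)=2\Phi(r)$. So (4) realizes the distance $r$ defined by $\Phi(r)=\Delta$.

On $[kd,(k+1)d]$, the function $\Phi(s)$ is a non-negative multiple of $s-(k+1)d/2$. It follows that $\Phi(s)/s^2$ is non-decreasing. Hence $\Phi(\sqrt2\,r)\ge2\Delta$, which gives $\chi_{d,2c\theta}(2\Delta)\le\sqrt2\,r$. ∎

The choice $k=1$ in (7) already implies (5) whenever $\theta\ge1/2$, and it halves the error term for $n=1$. Optimizing over $k$ gains an unbounded factor as $\Delta/(cd)\to\infty$.

The next result allows both the surrogate and the feasible set to be non-convex.

**Corollary 1.** *Let $\mathcal X_1,\dots,\mathcal X_P$ be non-empty closed convex sets. For each $p$, let $f_p$ be convex PWA on a polytope containing $\mathcal X_p$, with $(d_p,\kappa_p)$ admissible for all its cells and $|F-f_p|\le\Delta_p$ on $\mathcal X_p$. Let $x_p^*$ minimize $f_p$ on $\mathcal X_p$, and put*

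$$t_p=\min_jF(x_j^*)-f_p(x_p^*)+\Delta_p\le2\Delta_p .$$

*Then every global minimizer $\hat x$ of $F$ on $\bigcup_p\mathcal X_p$ lies in*

$$\bigcup_{p:\ t_p\ge0}B\big(x_p^*,\ \chi_{d_p,\kappa_p}(t_p)\big).$$

*Proof.* If $\hat x\in\mathcal X_p$, then $0\le f_p(\hat x)-f_p(x_p^*)\le F(\hat x)+\Delta_p-f_p(x_p^*)\le t_p$. Apply Lemma 2. ∎

### B. Partitions of Arbitrary Shape

We now drop $\theta$. Let $n\ge2$ and $L\ge\max_q\|a_q\|$. Let $\mathcal C$ have diameter $D$ and contain a ball of radius $\rho$. Put

$$\gamma=1\ \text{ if }n=2,\qquad\gamma=\tfrac12\ \text{ if }n\ge3 .$$

**Lemma 3.** *Let $0<t<Ld$ and $\Lambda=\ln(Ld/t)$. If $f$ varies by at most $t$ on a segment of length $r$ in $\mathcal C$, then*

$$r\le d+192\sqrt{nD/\rho}\ \frac{Ld}{c}\,\Lambda^{-\gamma}.$$

*Proof.* Assume $r>d$. Place the midpoint of the segment at the origin and let $u$ be its unit direction. Add a constant to $f$ so that $0\le f(\tau u)\le t$ for $|\tau|\le r/2$. Set

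$$\sigma=\frac{r-d}{8r},\qquad \tau_1=\Big(\frac12-\sigma\Big)r,\qquad\tau_2=\Big(\frac12-2\sigma\Big)r=\frac{r+d}4,$$

$$\vartheta=\frac{\rho}{4D},\qquad N=\max\Big\{1,\Big\lfloor\frac{\Lambda}{\ln(1/\sigma)}\Big\rfloor\Big\}.$$

*Step 1: cylinders near the segment.* Scaling the inscribed ball by $r/D$ about the origin gives a ball of radius $4\vartheta r$ in $\mathcal C\cap B(0,r)$. Let $h$ be the distance from its center to the line $\mathbb Ru$. This ball contains a relatively open $(n-1)$-dimensional disc $W$ of radius $\vartheta r$, orthogonal to $u$, whose points have distance between $h+2\vartheta r$ and $h+4\vartheta r$ from that line.

For $w\in W$, $i\ge1$ and $|\tau|\le\tau_1$, the point $\sigma^iw+\tau u$ is a convex combination of $w$ and a point of the segment. It therefore lies in $\mathcal C\cap B(0,r)$. The open cylinders

$$T_i=\{\sigma^iw+\tau u:\ w\in W,\ |\tau|<\tau_2\},\qquad1\le i\le N,$$

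are disjoint because $\sigma<1/2$. Let $\alpha_i$ be the $(n-1)$-volume of the base $\sigma^iW$.

*Step 2: bending along the segment.* Let $V_i(w)$ be the total increase in slope of $\tau\mapsto f(\sigma^iw+\tau u)$ on $(-\tau_2,\tau_2)$. We show that

$$\sum_{i=1}^N\sigma^{-i}V_i(w)\le8L/\sigma. \tag{8}$$

For $N=1$ this follows from $V_1\le2L$. Otherwise $t\sigma^{-N}\le Ld\le Lr$. Let $M_i$ and $m_i$ be the maximum and minimum of $\sigma^{-i}f(\sigma^iw+\tau u)$ over $|\tau|\le\tau_1$. The Lipschitz bound gives $m_i\ge-Lr$ and $M_i\le Lr+t\sigma^{-i}$.

For $|\tau|,|\tau'|\le\tau_1$, write

$$\sigma^{i+1}w+\tau'u=\sigma(\sigma^iw+\tau u)+(1-\sigma)\tau''u,\qquad|\tau''|\le\tau_1\frac{1+\sigma}{1-\sigma}\le\frac r2 .$$

Convexity yields $M_{i+1}\le m_i+t\sigma^{-i-1}$. Hence

$$\sum_{i=1}^N(M_i-m_i)\le2Lr+t\sum_{i=1}^N\sigma^{-i}\le4Lr .$$

Convexity also gives $V_i\le2\sigma^i(M_i-m_i)/(\tau_1-\tau_2)$. Since $\tau_1-\tau_2=\sigma r$, (8) follows.

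*Step 3: total bending.* Let $\mu$ be surface measure on the common facets of adjacent cells, weighted by the jump $\|a_q-a_j\|$. For an open convex set $U\subset\mathcal C$, apply the divergence theorem to the constant field $a_q$ on each $U\cap\mathcal C_q$ and sum. This gives $\mu(U)\le L\operatorname{area}(\partial U)$.

Put $B_i=\sigma^i\mu(T_i)/\alpha_i$. Since

$$\operatorname{area}(\partial T_i)=\alpha_i\Big(2+\frac{2\tau_2(n-1)}{\sigma^i\vartheta r}\Big)\le\frac{n\alpha_i}{\sigma^i\vartheta},$$

we have $B_i\le nL/\vartheta$. For $n=2$ we can do better. There $\alpha_i=2\sigma^i\vartheta r$, and the disjoint sets $T_i$ lie in a convex subset of $\mathcal C$ of perimeter at most $2\pi r$. Thus $\sum_iB_i\le\pi L/\vartheta$. In both cases,

$$\sum_{i=1}^NB_i\le2nLN^{2-2\gamma}/\vartheta. \tag{9}$$

*Step 4: counting crossings.* Almost every segment of $T_i$ parallel to $u$ avoids all faces of dimension at most $n-2$ and meets facets transversally. Its length is $2\tau_2>d$. So the number of facets it crosses is at least

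$$\max\{1,\ 2\tau_2/d-1\}\ge\tau_2/d\ge r/(4d).$$

At a facet with unit normal $\nu$, the slope along $u$ increases by $\|a_q-a_j\||\nu^Tu|$. Projection along $u$ multiplies the area of that facet by $|\nu^Tu|$. Writing $A_i$ for the mean of $\sigma^{-i}V_i$ over $W$, we get

$$\int_{T_i}|\nu^Tu|\,d\mu\ge\alpha_i\frac{cr}{2d},\qquad\int_{T_i}|\nu^Tu|^2\,d\mu=\alpha_i\sigma^iA_i .$$

By Cauchy–Schwarz, $cr/(2d)\le\sqrt{A_iB_i}$. Sum over $i$, apply Cauchy–Schwarz again, and insert (8) and (9). The result is

$$r\sqrt\sigma\,N^\gamma\le16\sqrt{nD/\rho}\ Ld/c .$$

Finally, $\Lambda\le2N\ln(1/\sigma)$ and $\sqrt\sigma\ln(1/\sigma)\le2/\mathrm e$. Therefore

$$(r-d)\Lambda^\gamma\le16\,r\sigma\ln(1/\sigma)N^\gamma\le12\,r\sqrt\sigma\,N^\gamma .$$

The last two displays prove the lemma. ∎

The matching examples are built from a function whose cells lie in thin shells.

**Lemma 4.** *Let $m,N\ge1$ be integers, $\varepsilon=\mathrm e^{-3N}$ and $n'=\min\{n-1,2\}$. There is a convex PWA function $G\ge0$ on $\mathbb R^{n'}$ with $G(0)=0$ such that:*

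1. *its coefficients are bounded by an absolute constant times $mN^\gamma$;*
2. *its gradient jumps between adjacent cells are at least $1$;*
3. *on each cell, either $\|y\|\le\varepsilon$ throughout, or $\|y\|\ge2$ throughout, or $\ln\|y\|$ varies by at most $4/m$.*

*Proof.* Put $\lambda=\mathrm e^{1/m}$, $M=(3N+1)m+6\le10Nm$ and $r_i=\varepsilon\lambda^{i-4}$. Then $r_4=\varepsilon$, $r_{M-2}=\mathrm e$ and $r_M\le\mathrm e^3$. For $n'=1$, the function $G(y)=\sum_{i=1}^M(|y|-r_i)_+$ has all the stated properties.

For $n'=2$, put $h=\lceil6\sqrt{Mm}\,\rceil$, $\omega=\pi/h$ and $v_j=(\cos j\omega,\sin j\omega)$ for $0\le j<2h$. Define

$$\psi_i(\xi)=h\xi+\frac hM\sum_{l=1}^i(\xi-r_l)\quad(0\le i\le M),\qquad G(y)=\max_{i\equiv j\ (\mathrm{mod}\ 2)}\psi_i(v_j^Ty).$$

The pieces with $i=0$ show that $G\ge0$, and $G(0)=0$. The slope of $\psi_i$ lies in $[h,2h]$ and $|\psi_i(0)|\le\mathrm e^3h$, which gives property 1. We also have

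$$1-\cos\omega\le\frac1{7Mm},\qquad\text{and hence}\quad\cos\omega\ge1/\lambda .$$

Suppose that the piece $(i,j)$ is active at $y$, and put $\xi=v_j^Ty$. Each parity class contains a direction within angle $\omega$ of $y$, so $\|y\|\cos\omega\le\xi\le\|y\|$. With $\xi_i=(r_{i+1}+r_{i+2})/2$, we have

$$\psi_{i+2}(\xi)-\psi_i(\xi)=\frac{2h}M(\xi-\xi_i).$$

If $i\le M-2$, this forces $\xi\le\xi_i$, and so $\|y\|\le r_{i+3}$. If $i\ge2$, it forces $\xi\ge\xi_{i-2}$, and so $\|y\|\ge r_{i-1}$. The cases $i\le1$, $i\ge M-1$ and $2\le i\le M-2$ give the three alternatives of property 3.

Suppose next that $(i,j)$ and $(i',j)$ are both active at $y$, with $i<i'$. Then $\xi\le\xi_i\le\xi_{i'-2}\le\xi$, so $\xi=\xi_i$. Consequently $\xi-r_{i+1}=\xi(\lambda-1)/(\lambda+1)\ge\xi/(3m)$. A nearest direction of the other parity now gives

$$G(y)\ge\psi_{i+1}(\xi\cos\omega)\ge\psi_i(\xi)+\frac{h\xi}{Mm}\Big(\frac13-\frac27\Big)>\psi_i(\xi),$$

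a contradiction. Distinct pieces that are active at the same point thus have different directions $v_j$. Their gradients have norm at least $h$, so they differ by at least $2h\sin(\omega/2)\ge2$. This proves property 2. ∎

**Theorem 2.** *Let $n\ge2$. Every instance with $0<2\Delta<Ld$ satisfies*

$$\|\hat x-x^*\|\le d+192\sqrt{\frac{nD}\rho}\ \frac{Ld}c\Big(\ln\frac{Ld}{2\Delta}\Big)^{-\gamma}. \tag{10}$$

*Conversely, there is $K\ge1$, depending only on $n$, with the following property. For all integers $m\ge1$ and $N\ge\max\{1,\ln m\}$, some instance on $[0,1]^n$ has*

$$c=\tfrac12,\qquad d=K/m,\qquad L=KmN^\gamma,\qquad2\Delta=\mathrm e^{-N},\qquad\|\hat x-x^*\|=1. \tag{11}$$

*Proof.* By (3), $f$ varies by at most $2\Delta$ on $[x^*,\hat x]$. Lemma 3 gives (10).

For the converse, take $G$, $\varepsilon$ and $n'$ from Lemma 4. Write $s=x_1$ and $y=(x_2,\dots,x_{n'+1})$. For $\varsigma>0$, the function $H(\varsigma,y)=\varsigma G(y/\varsigma)$ is a maximum of linear forms, and we extend it to $\varsigma=0$ by that formula. On $[0,1]^n$, define the convex PWA function

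$$\begin{aligned}f(x)={}&\sum_{\varsigma=s,\,1-s}\Big[H(\varsigma,y)+\sum_{j=1}^{n'}\sum_{i=1}^m\Big(\frac im y_j-\varsigma\Big)_+\Big]\\&+\sum_{i=1}^m\big(y_1+\varepsilon(ms-i)\big)_++\sum_{j=2}^n\sum_{i=1}^m\Big(x_j-\frac im\Big)_+ .\end{aligned}$$

Then $f\ge0=f(0)$ and $f(e_1)\le\varepsilon m^2\le\mathrm e^{-N}$. By (4), we may take $x^*=0$ and $\hat x=e_1$. The gradients of $f$ are bounded by $KmN^\gamma$ for a suitable $K$.

At a generic point of a facet, the gradient of each summand jumps by a non-negative multiple of the same unit normal. Every non-zero multiple is at least $1$. So $c=1/2$ is valid.

It remains to bound the diameter of the interior $E$ of a cell. The summands are convex and their sum is affine on $E$, so each of them is affine on $E$. By the last sum, each of $x_2,\dots,x_n$ varies by at most $1/m$ on $E$. We show that $s$ varies by at most $2/m$.

Suppose first that $\varsigma\le y_j$ on $E$ for some $j$ and some $\varsigma\in\{s,1-s\}$. Then $(i-1)y_j/m\le\varsigma\le iy_j/m$ on $E$ for some $1\le i\le m$. Both $\varsigma-iy_j/m$ and $iy_j/m$ vary by at most $1/m$, as required.

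Otherwise $y_j\le\varsigma$ on $E$ for all $j$ and both choices of $\varsigma$. Each of $y/s$ and $y/(1-s)$ then has norm at most $\sqrt2$ and stays in one cell of $G$. Lemma 4 leaves two cases.

- One of these two cells lies in $B(0,\varepsilon)$. Then $0\le y_1\le\varepsilon$ on $E$. The function $y_1/\varepsilon+ms$ takes values in $[0,m+1]$ and crosses none of the levels $1,\dots,m$, so it varies by at most $1$. Hence $ms$ varies by at most $2$.
- Both $\ln(\|y\|/s)$ and $\ln(\|y\|/(1-s))$ vary by at most $4/m$. Then $\ln(s/(1-s))$ varies by at most $8/m$. Its derivative is at least $4$, so $s$ varies by at most $2/m$.

Every cell therefore has diameter at most $\sqrt{n+3}/m$. Enlarging $K$ if necessary gives (11). ∎

For the instances (11), the right side of (10) is bounded by a constant that depends only on $n$. Thus (10) is attained up to such a factor. With any exponent larger than $\gamma$, the right side would tend to $K/m$ as $N\to\infty$, which is impossible for $m>K$. The same limit shows that (5) is false for every $n\ge2$, even with $c$ in place of $c_1$. Rescaling $f$ to $Rf(\cdot/R)$ shows moreover that no finite radius depending only on $n,d,c,\Delta$ exists.

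## V. Case Study

### A. Case 1: Evaluating the Radius

In [1], a section of the Eggholder function is approximated on $[-330,-180]$ by eight affine pieces. The printed coefficients give $d=44.5$ and $c=0.9$. For $2\Delta\le25$, the sublevel set in Theorem 1 meets only the three cells with slopes $-2.2$, $0.3$ and $2.8$. By Lemma 1, $(14.77,\,2.3)$ is admissible for these cells. The resulting radii, rounded upward, are as follows.

| $\Delta$ | Reported in [1] | Formula (5) | (7), all cells | (6), three cells |
|---|---|---|---|---|
| 2.6 | 44.3 | 50.3 | 47.4 | 17.1 |
| 12.5 | 65.7 | 72.3 | 58.4 | 25.7 |

For a uniform partition, [1] reports $d=10$, $\Delta=2.83$ and $c_1=0.0072$. Taking $c=c_1$, formula (5) gives about $796$, although the domain has length $150$. Formula (7) gives $93.7$, at $k=9$.

### B. Case 2: Meeting a Prescribed Radius

By Theorem 1, the data $(d,\kappa,\Delta)$ guarantee a radius $R\ge d$ if and only if

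$$2\Delta\le\kappa\sum_{i\ge1}(R-id)_+ .$$

This criterion is stable under refinement. The interpolant of $\eta x^2/2$ on a grid of step $d$ has $\kappa=2c=\eta d$. As $d\to0$ at fixed $\Delta$, the bound (5) diverges. The bound (7) tends to $2\sqrt{\Delta/\eta}$, which is the exact radius for the quadratic itself (cf. [4]).

### C. Application to NMPC

Suppose that $f$ approximates the cost jointly in the state and the inputs, under convex constraints. Fixing the measured state selects a convex slice $\mathcal X$. Condition (1) does not involve $\mathcal X$, and it is unchanged when a linear term is added to the cost. One radius, computed offline, therefore holds for all states and all such linear terms.

### D. Discussion

- The proofs of Lemma 2 and (6) use only (1) and work in any norm. In the maximum norm, the least $d$ that is admissible for all cells with a given $\kappa$ is
$$\max_{q,i}\ \max_{x,y\in\mathcal C}\big\{x_i-y_i-(g_q(x)+g_q(y))/\kappa\big\}.$$
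This takes $nQ$ linear programs and needs no vertices, angles or Hoffman constants.
- Optimality is meant over all instances with the given data. For one known pair $(f,\mathcal X)$, the exact confidence region is the sublevel set in (3), which may be smaller.
- The constant in (10) is not optimized. The role of that bound is to show how little small cells and large jumps guarantee when the cells may be thin.

## VI. Conclusions

We have obtained the exact worst-case confidence radius of a convex PWA approximation in terms of an admissible pair. Cell diameters, gradient jumps and angles always supply such a pair. The radius grows like the square root of the error and does not depend on the dimension or the feasible set. Without angle information, the sharp guarantee in terms of a Lipschitz constant is logarithmic, with exponent $1$ in the plane and $1/2$ in higher dimensions. The best constant in (10) and the remaining factor $\sqrt2$ in the planar form of (7) are open.
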